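\documentclass[11pt,envcountsect]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\def\eps{\varepsilon}
\def\OPT{\mathrm{OPT}}
\def\cost{\mathrm{cost}}

\title{On the Power of Extra Facilities: Deterministic Strategyproof Facility Location in Doubling Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a $K$-Facility Location game, $n$ agents report points of a metric space, a mechanism opens facilities, and each agent pays her distance to the nearest one. Deterministic strategyproof mechanisms without money perform poorly in this game. Fotakis and Tzamos proved that their best approximation ratio for the total cost of two facilities on the line is $n-2$. They also proved that the ratio is unbounded for two facilities on a star and, under anonymity, for $K\ge3$ facilities on the line.

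We show that all three barriers disappear if the mechanism may open more facilities than the optimum to which it is compared. Our main result is a deterministic, anonymous and strategyproof mechanism for every complete metric space of doubling dimension $\Delta$. Given $p\in[1,\infty]$, it opens $2^{O(\Delta)}K(1+\frac1p\log n)$ facilities, and the $L_p$ norm of the agents' costs is at most the optimum for $K$ facilities. In any fixed dimension, $O(K)$ facilities thus match the optimal maximum cost, and $O(K\log n)$ facilities match the optimal total cost.

On the line we prove more. First, $2K+3$ facilities give a ratio of $2$ for the maximum cost. Second, the guarantee of the main result can be achieved by a group strategyproof mechanism. Third, for every integer $s\ge1$, a number of facilities depending only on $K$ and $s$ gives a ratio of $O(Kn^{1/s})$ for the total cost.
\end{abstract}

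\section{Introduction}

We study \emph{$K$-Facility Location games}, in which an authority chooses sites for public facilities from the locations reported by $n$ agents. Each agent uses the facility nearest to her true location, and she will lie if this brings a facility closer. The authority cannot charge money. It wants a \emph{strategyproof} mechanism, under which no lie is profitable, that keeps the total distance (the \emph{social cost}) or the maximum distance close to the optimum.

\smallskip\noindent{\bf Previous Work.}
For one facility, strategyproof mechanisms were characterized by Moulin \cite{Mou80} on the line and by Schummer and Vohra \cite{SV02} on networks. Procaccia and Tennenholtz \cite{PT09} began the study of approximation ratios. Their mechanism for two facilities on the line opens the two extreme reports, and has ratio $2$ for the maximum cost and $n-2$ for the social cost. Lu et al.\ \cite{LSWZ10} showed that the latter ratio must be linear in $n$ for deterministic mechanisms.

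Our starting point is the work of Fotakis and Tzamos \cite{FT12}, who proved three negative results on deterministic strategyproof mechanisms:
\begin{itemize}
\item For two facilities on the line and $n\ge5$, the ratio $n-2$ is best possible.
\item For $K\ge3$ facilities on the line, no anonymous mechanism has a ratio bounded by a function of $n$ and $K$.
\item For two facilities on a star with three branches, no mechanism has such a ratio.
\end{itemize}

Later positive results for several facilities have mostly used randomization. The {\sc Equal Cost} mechanism \cite{FT13} works for every $K$ on the line, with ratio $2$ for the maximum cost and $n$ for the social cost. Constant ratios for the social cost are known for two facilities \cite{LSWZ10,MP26} and, more recently, for three facilities on the line \cite{AMS26,Jia26}.

\smallskip\noindent{\bf Motivation and Contribution.}
The impossibility proofs in \cite{FT12} depend on an exact budget. Their typical step forces two facilities next to a tight pair of agents, so that some other agent is left unserved. This leaves open whether determinism itself is the obstacle. We therefore ask how many facilities a deterministic strategyproof mechanism needs in order to compete with the best placement of $K$ facilities. The rest of the model stays the same. In particular, an agent who lies may still use every open facility.

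It is not obvious that fewer than $n$ facilities can help. Percentile mechanisms \cite{SBS13} fail for $K=3$ as soon as they omit one rank, because the agent of that rank may be alone between two groups. Serving the first $m<n$ agents fails when they nearly coincide. A grid would work if the right spacing were known, but the spacing must be learned from the reports, and the agents can manipulate it.

Our main result (Theorem~\ref{thm:main}) shows that a modest surplus suffices in every complete metric space of bounded doubling dimension. These spaces include the line, the circle, the star of \cite{FT12}, and every normed space of fixed dimension. With $O(K)$ facilities, a deterministic anonymous strategyproof mechanism has maximum cost at most the optimum for $K$ facilities. With $O(K\log n)$ facilities, the same holds for the social cost. To our knowledge, no deterministic strategyproof mechanism in this model was known to have a bounded ratio against three facilities on the line while opening a number of facilities independent of $n$.

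The main idea is to avoid choosing a common spacing. Each candidate site has a ball around it, and whether the site is offered depends on the number of agents inside the ball and on the optimal cost of the agents \emph{outside} it. An agent inside the ball cannot help the site by lying. An agent outside can, but she is then already offered a closer site at a coarser scale. Although the sites are judged separately, a single extremal site certifies that few of them are used.

On the line we strengthen the result in three directions:
\begin{itemize}
\item With $2K+3$ facilities, a deterministic mechanism attains both ratios of {\sc Equal Cost} (Theorem~\ref{thm:line}).
\item The guarantee of the main result can be made group strategyproof (Theorem~\ref{thm:group}).
\item For fixed $K$, a constant number of facilities brings the ratio for the social cost down to any prescribed positive power of $n$, up to a constant factor (Theorem~\ref{thm:root}).
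\end{itemize}
We prove no new lower bounds, and we do not address running time.

\smallskip\noindent{\bf Other Related Work.}
The closest earlier mechanism is due to Fotakis and Tzamos \cite{FT10}. For the line with a known opening cost per facility, they give a deterministic group strategyproof $O(\log n)$-approximation based on a binary subdivision. The idea of protecting agents by the endpoints of nested intervals comes from there. In that setting the opening cost fixes the scale, and the number of facilities is unrestricted.

\smallskip\noindent{\em Other Relaxations.}
One may restrict the facilities that an agent can use \cite{NST10,FT10}, assume a stable instance \cite{FP21}, or place facilities in a larger space \cite{FHP25,GKSS26}. Extra capacity was studied for assignment to fixed facilities in \cite{CFFHT16}.

\smallskip\noindent{\em Techniques.}
Nested nets are a standard tool in doubling metrics \cite{KL04}. Balancing the radius of a ball against its population goes back to Mettu and Plaxton \cite{MP03}, and our count of $K\log n$ regions follows the exponential grids of Har-Peled and Mazumdar \cite{HM04}. Computing an agent's threshold from the reports of others is familiar from competitive auctions \cite{GHKSW06}.

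\section{Notation, Definitions, and Preliminaries}

\noindent{\bf Metric Spaces.}
We write $B(y,r)$ for the closed ball of radius $r$ around $y$ in a metric space $(M,d)$. The space has \emph{doubling dimension} at most $\Delta$ if every ball of radius $2r$ is covered by $2^\Delta$ balls of radius $r$. We assume that $\Delta\ge1$ and that $M$ is complete, so closed balls are compact. Logarithms are binary, and $1/\infty=0$. A \emph{dyadic interval} is a set $[a2^j,(a+1)2^j)$ with $a,j\in\mathbb Z$. Any two dyadic intervals are nested or disjoint.

\smallskip\noindent{\bf Instances and Mechanisms.}
An \emph{instance} is a tuple $\vec x\in M^n$. Its \emph{locations} are the distinct points that occur in it. For $S\subseteq M$, we let $w(S)$ be the number of reports in $S$, and $\vec x\setminus S$ the multiset of reports outside $S$. The set $S$ is \emph{occupied} if $w(S)\ge1$. A \emph{mechanism with $m$ facilities} maps each instance to a nonempty set $F(\vec x)$ of at most $m$ points. It is \emph{anonymous} if $F(\vec x)$ depends only on the multiset of reports. All our mechanisms are deterministic.

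\smallskip\noindent{\bf Costs.}
The cost of agent $i$ is $d(x_i,F(\vec x))$, and $\cost_p[F(\vec x)]$ is the $L_p$ norm of these costs. Thus $p=1$ gives the social cost and $p=\infty$ the maximum cost. For a multiset $X$, we let $\OPT_p(X)$ be the least $L_p$ cost of serving $X$ by at most $K$ points, called \emph{centers}, with $\OPT_p(\emptyset)=0$. The benchmark always has $K$ centers, however many facilities the mechanism opens. Adding points to $X$ cannot decrease $\OPT_p(X)$, and $\OPT_p(X)=0$ exactly when $X$ has at most $K$ locations.

\smallskip\noindent{\bf Strategyproofness.}
A mechanism is \emph{strategyproof} if $d(x_i,F(\vec x))\le d(x_i,F(\vec x'))$ whenever $\vec x'$ differs from $\vec x$ only in the report of agent $i$. It is \emph{group strategyproof} if no joint misreport of a nonempty coalition strictly lowers the cost of all its members.

\subsection{Useful Properties}

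\begin{proposition}\label{prop:nets}
Let $M$ have doubling dimension at most $\Delta$.
\begin{enumerate}
\item[(a)] For $t\ge1$, every ball of radius $tr$ is covered by at most $(2t)^\Delta$ balls of radius $r$.
\item[(b)] There are sets $N_j\subseteq M$, $j\in\mathbb Z$, with $N_{j+1}\subseteq N_j$, such that every point is within $2^j$ of a point of $N_j$. For $t\ge1$, every ball of radius $t2^j$ contains at most $(16t)^\Delta$ points of $N_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), apply the definition $\lceil\log t\rceil$ times.

For (b), call a set $r$-separated if its points are at pairwise distance at least $r$. Let $N_0$ be a maximal $\frac12$-separated set. For $j<0$, extend $N_{j+1}$ to a maximal $2^{j-1}$-separated set $N_j$. For $j>0$, let $N_j$ be a maximal $2^{j-1}$-separated subset of $N_{j-1}$. The covering radius is at most $2^{j-1}$ for $j\le0$, and at most $\frac12+1+\dots+2^{j-1}<2^j$ for $j>0$. A ball of radius $2^j/8$ contains at most one point of $N_j$, so the last claim follows from (a).
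\qed\end{proof}

\begin{proposition}\label{prop:union}
If $F$ and $G$ are strategyproof, so is $\vec x\mapsto F(\vec x)\cup G(\vec x)$.
\end{proposition}

\begin{proof}
An agent pays the smaller of her costs under $F$ and $G$, and a lie lowers neither.
\qed\end{proof}

\section{Strategyproof Mechanisms with Extra Facilities: Outline}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $M$ be a complete metric space of doubling dimension at most $\Delta$, where $\Delta\ge1$. For all $n,K\ge1$, $p\in[1,\infty]$ and $\eps\in(0,1]$, there is a deterministic anonymous strategyproof mechanism $F$ with at most
\[ 7\,(40/\eps)^{2\Delta}\,K\Big(2+\frac{\log n}{p}\Big) \]
facilities such that $\cost_p[F(\vec x)]\le\eps\,\OPT_p(\vec x)$ for all $\vec x\in M^n$.
\end{theorem}

One more logarithmic factor removes the need to know $p$.

\begin{corollary}
In the same spaces, for $n\ge2$, one deterministic anonymous strategyproof mechanism with $(2/\eps)^{O(\Delta)}K\log^2n$ facilities has cost at most $\eps\,\OPT_p(\vec x)$ for all $p\in[1,\infty]$ simultaneously.
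\end{corollary}

\begin{proof}
Let $S=\lceil\log n\rceil$. Apply Theorem~\ref{thm:main} with $\eps/2$ to each exponent $p'$ with $1/p'\in\{0,1/S,\dots,1\}$, and take the union of these mechanisms. It is strategyproof by Proposition~\ref{prop:union}. For each $p$, one of these exponents satisfies $0\le1/p'-1/p\le1/S$. Then $\|\cdot\|_p\le\|\cdot\|_{p'}\le2\|\cdot\|_p$ on $\mathbb R^n$, which gives the cost bound.
\qed\end{proof}

The remaining results concern the real line.

\begin{theorem}\label{thm:line}
For all integers $K,t\ge1$, there is a deterministic anonymous strategyproof mechanism on the line with $(t+1)K+3$ facilities whose maximum cost is at most $\frac2t\OPT_\infty(\vec x)$ and whose social cost is at most $\frac nt\OPT_1(\vec x)$.
\end{theorem}

Thus $2K+3$ facilities give ratio $2$ for the maximum cost, and $3K+3$ facilities match the optimum.

\begin{theorem}\label{thm:group}
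For all $n,K\ge1$, $p\in[1,\infty]$ and $\eps\in(0,1]$, there is a deterministic anonymous group strategyproof mechanism on the line with $O\big(\frac K\eps(\log\frac2\eps+\frac1p\log n)\big)$ facilities whose $L_p$ cost is at most $\eps\,\OPT_p(\vec x)$.
\end{theorem}

\begin{theorem}\label{thm:root}
For all integers $n\ge2$ and $K,s\ge1$, there is a deterministic anonymous strategyproof mechanism on the line with $2(s+5)^{4K}$ facilities whose social cost is at most $(1+8K\lceil n^{1/s}\rceil)\,\OPT_1(\vec x)$.
\end{theorem}

The next four sections prove these theorems in order. Each mechanism is defined in terms of the multiset of reports, so anonymity is immediate.

\section{Doubling Metrics: The Proof of Theorem~\ref{thm:main}}

\subsection{The Mechanism}

Fix the nets of Proposition~\ref{prop:nets} before any report is made, and let
\[ L=2+\frac{\log n}{p},\qquad Q=(8/\eps)^\Delta,\qquad T=KLQ,\qquad \tau=\frac4\eps\,T^{1/p}. \]
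A \emph{site} is a pair $(z,j)$ with $z\in N_j$. It has \emph{position} $z$, \emph{level} $j$ and \emph{ball} $B=B(z,4\cdot2^j)$. If $B$ is occupied, the \emph{value} of the site is $v(z,j)=2^jw(B)^{1/p}$. The site is \emph{active} in $\vec x$ if $B$ is occupied and
\begin{equation}\label{eq:active}
 \tau\cdot v(z,j)\ \ge\ \OPT_p(\vec x\setminus B).
\end{equation}

If $\vec x$ has at most $K+1$ locations, the mechanism opens all of them. Otherwise, each agent \emph{selects} the position of an active site nearest to her report, with ties broken by a fixed order on positions. The mechanism opens the selected positions.

To see that this is well defined, suppose that $\vec x$ has at least $K+2$ locations, at pairwise distance at least $g>0$. A site whose ball contains all reports is active. If $8\cdot2^j<g$, the ball of a level-$j$ site misses at least $K+1$ locations, so the right side of (\ref{eq:active}) is at least $g/2$. The left side is at most $\tau2^jn^{1/p}$. Hence the levels of active sites are bounded below, their positions all lie in one net, and a nearest one exists.

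\subsection{Strategyproofness}

The first lemma says that an active site is surrounded by coarser active sites.

\begin{lemma}\label{l:shield}
Let $(z,j)$ be active, and let $y$ be a point outside its ball. Then there is an active site $(z',j')$ whose ball contains $y$ and which satisfies $d(y,z')<d(y,z)$.
\end{lemma}

\begin{proof}
Choose $j'$ with $2^{j'}<d(y,z)\le2^{j'+1}$, and choose $z'\in N_{j'}$ within $2^{j'}$ of $y$. Since $d(y,z)>4\cdot2^j$, we have $j'\ge j+2$. Therefore
\[ d(z',z)+4\cdot2^j\le3\cdot2^{j'}+2^{j'}, \]
and the ball of $(z',j')$ contains the ball of $(z,j)$. Passing to $(z',j')$ increases the left side of (\ref{eq:active}) and does not increase the right side.
\qed\end{proof}

\begin{lemma}\label{l:sp}
The mechanism is strategyproof.
\end{lemma}

\begin{proof}
Let $\vec x'$ arise from $\vec x$ by a misreport of agent $i$. We may assume that $\vec x$ has at least $K+2$ locations, since otherwise her truthful cost is zero. Let $z\in F(\vec x')$. It suffices to find a site active in $\vec x$ whose position is at least as close to $x_i$ as $z$.

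\smallskip\noindent{\bf Case I: $\vec x'$ has at least $K+2$ locations.}
Then $z$ is the position of a site active in $\vec x'$. By Lemma~\ref{l:shield}, some site active in $\vec x'$ is at least as close to $x_i$ and has $x_i$ in its ball $B$. When agent $i$ returns to $x_i$, the number of reports in $B$ does not decrease, and no report is added outside $B$. So this site is also active in $\vec x$.

\smallskip\noindent{\bf Case II: $\vec x'$ has at most $K+1$ locations.}
Then $z$ is a location of $\vec x'$. Also $z\ne x_i$, since otherwise every location of $\vec x$ would be a location of $\vec x'$. Choose $j'$ with $2^{j'}<d(x_i,z)\le2^{j'+1}$, and choose $z'\in N_{j'}$ within $2^{j'}$ of $x_i$. The ball $B$ of $(z',j')$ contains both $x_i$ and $z$. Hence $\vec x\setminus B$ has at most $K$ locations, its optimal cost is zero, and $(z',j')$ is active in $\vec x$.
\qed\end{proof}

\subsection{The Connection Cost}

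The bounds of Theorem~\ref{thm:main} are trivial if $\vec x$ has at most $K+1$ locations. From now on we assume that it has more, and we write $\OPT=\OPT_p(\vec x)>0$.

\begin{lemma}\label{l:cost}
$\cost_p[F(\vec x)]\le\eps\,\OPT$.
\end{lemma}

\begin{proof}
For each agent $i$, let $\delta_i$ be the smallest power of two with
\[ \tau\,\delta_i\,w(B(x_i,3\delta_i))^{1/p}\ge\OPT. \]
Some site of level $\log\delta_i$ lies within $\delta_i$ of $x_i$. Its ball contains $B(x_i,3\delta_i)$, so it is active, and agent $i$ pays at most $\delta_i$.

Every ball around $x_i$ holds between $1$ and $n$ reports, so
\[ \frac{\OPT}{\tau n^{1/p}}\le\delta_i<\frac{2\,\OPT}{\tau}. \]
For $p=\infty$, this proves the lemma. For $p<\infty$, it shows that the $\delta_i$ take at most $L$ values. Minimality of $\delta_i$ also gives
\begin{equation}\label{eq:light}
 w(B(x_i,\delta_i))\,\delta_i^p<(2\,\OPT/\tau)^p.
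\end{equation}

Let $C$ be an optimal set of centers. The costs of the agents with $d(x_i,C)\ge2\delta_i/\eps$ have norm at most $\eps\,\OPT/2$.

Group the other agents by their nearest center and by the value $\delta$ of $\delta_i$. Each group lies in a ball of radius $2\delta/\eps$, so Proposition~\ref{prop:nets}(a) divides it into at most $Q$ subgroups of diameter at most $\delta$. There are at most $T$ subgroups in all. By (\ref{eq:light}), the $p$-th powers of the costs in each subgroup sum to at most $(2\,\OPT/\tau)^p$. The costs of these agents therefore have norm at most $T^{1/p}\cdot2\,\OPT/\tau=\eps\,\OPT/2$. The triangle inequality completes the proof.
\qed\end{proof}

\subsection{The Number of Facilities}

The threshold in (\ref{eq:active}) can be far below $\OPT$, so we cannot count facilities against an optimal solution for $\vec x$. We count them against a solution obtained from the active site of least value.

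\begin{lemma}\label{l:count}
$|F(\vec x)|\le7\,T\,(192/\eps)^\Delta$.
\end{lemma}

\begin{proof}
Let $(z^*,j^*)$ be an active site of minimum value $\mu$, and let $B^*$ be its ball. The minimum exists because the active levels are bounded below and $v(z,j)\ge2^j$. Let $C$ consist of $z^*$ and an optimal set of centers for $\vec x\setminus B^*$, so that $|C|\le K+1$. By (\ref{eq:active}), the distances to $C$ of the agents outside $B^*$ have norm at most $\tau\mu$. Those of the agents inside have norm at most $4\mu\le\tau\mu$. Hence
\begin{equation}\label{eq:cert}
 \big\|(d(x_i,C))_{i}\big\|_p\le\Phi,\qquad\mbox{where }\ \Phi=2\tau\mu=\frac8\eps\,T^{1/p}\mu .
\end{equation}
In particular, every agent is within $\Phi$ of $C$.

For each open facility $f$, fix an active site $(f,j)$ and an agent who selects $f$, called its \emph{owner}. By Lemma~\ref{l:shield}, the owner lies in the ball of $(f,j)$. Every facility falls into at least one of the following cases.

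\smallskip\noindent{\bf Case I: $2^j>\Phi$.}
Fix $c\in C$, and consider the facilities of this case whose owners are within $\Phi$ of $c$. Let $(f_0,j_0)$ have the lowest level among them. Then $d(c,f_0)\le5\cdot2^{j_0}$, so each of these owners pays at most $6\cdot2^{j_0}$. All these facilities therefore lie in $B(c,7\cdot2^{j_0})$. They belong to $N_{j_0}$, because the nets are nested. This case contributes at most $(K+1)112^\Delta\le T\cdot112^\Delta$ facilities.

\smallskip\noindent{\bf Case II: $2^j\le\Phi$ and $d(f,C)\le(12/\eps)2^j$.}
Since $\mu\le v(f,j)\le2^jn^{1/p}$ and $K\le n$, the number of possible levels is at most
\[ 1+\log\frac8\eps+\frac{\log T+\log n}{p}\ \le\ 3L+2\log Q\ \le\ 2LQ. \]
Each level and each point of $C$ account for at most $(192/\eps)^\Delta$ positions. This case contributes at most $4T(192/\eps)^\Delta$ facilities.

\smallskip\noindent{\bf Case III: $d(f,C)>(12/\eps)2^j$.}
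Every agent $i$ in the ball of $(f,j)$ satisfies
\begin{equation}\label{eq:far}
 d(x_i,C)>(8/\eps)2^j.
\end{equation}
If $p=\infty$, then $2^j\ge\mu$, and (\ref{eq:far}) contradicts (\ref{eq:cert}).

If $p<\infty$, let the site charge $2^{jp}$ to every agent in its ball. It collects $v(f,j)^p\ge\mu^p$. An agent lies in at most $64^\Delta$ balls of each level, and she is charged only at levels satisfying (\ref{eq:far}). Summing the geometric series, agent $i$ is charged at most $2\cdot64^\Delta(\eps\,d(x_i,C)/8)^p$. By (\ref{eq:cert}), the total charge is at most $2\cdot64^\Delta T\mu^p$. This case contributes at most $2T\cdot64^\Delta$ facilities.
\qed\end{proof}

Since $8\cdot192<40^2$, Lemmas~\ref{l:sp}, \ref{l:cost} and \ref{l:count} prove Theorem~\ref{thm:main}.

\section{Few Extra Facilities on the Line: The Proof of Theorem~\ref{thm:line}}

Let $r(X)=2\,\OPT_\infty(X)$, the least $\ell$ such that $K$ closed intervals of length $\ell$ cover $X$. Call a dyadic interval $I$ \emph{frozen} if
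\[ t\,|I|\le2\,r(\vec x\setminus I). \]

If $\vec x$ has at most $K+1$ locations, the mechanism opens all of them. Otherwise, all sufficiently short dyadic intervals are frozen, and no sufficiently long one is. The \emph{cell} of an agent is the longest frozen interval that contains her report. Two cells are equal or disjoint. For each agent, the mechanism opens the nearer endpoint of her cell, with ties broken to the left.

\smallskip\noindent{\bf Strategyproofness.}
We may assume that $\vec x$ has at least $K+2$ locations. Let $I$ be the cell of agent $i$, and let $\vec x'$ arise from her misreport. Since $\vec x'\setminus I$ contains $\vec x\setminus I$, the interval $I$ is still frozen in $\vec x'$.

If $\vec x'$ has at least $K+2$ locations, none of its cells is a proper subinterval of $I$. If it has at most $K+1$ locations, all of them lie outside $I$, because $r(\vec x'\setminus I)>0$. In both cases no facility opens in the interior of $I$, so agent $i$ does not gain.

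\smallskip\noindent{\bf The Connection Cost.}
An agent with cell $I$ pays at most $|I|/2\le r(\vec x)/t$. This proves the bound on the maximum cost. In an optimal solution for the social cost, the agents served by one center span a length of at most $\OPT_1(\vec x)$. Hence $r(\vec x)\le\OPT_1(\vec x)$, which proves the other bound.

\smallskip\noindent{\bf The Number of Facilities.}
Let $J$ be a shortest cell, of length $\delta$, and let $P$ be the dyadic interval of length $2\delta$ containing it. The cell of any agent in $P$ is a half of $P$. These agents therefore open at most three facilities.

Since $P$ is not frozen, the other agents are covered by $K$ intervals of length less than $t\delta$. Let $E$ be the set of endpoints of all cells. It consists of multiples of $\delta$, and every agent opens her nearest point of $E$. The nearest point changes only at midpoints of consecutive points of $E$, and these midpoints are at least $\delta$ apart. Each covering interval contains at most $t$ of them, so its agents open at most $t+1$ facilities. The total is at most $(t+1)K+3$.
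\qed

\section{Coalitions on the Line: The Proof of Theorem~\ref{thm:group}}

In the preceding mechanisms, agents in different places can lower each other's thresholds. We prevent this by counting occupied intervals. Let
\[ \Lambda=1+\log\frac2\eps+\frac2p\log n,\qquad q=\lfloor18K\Lambda/\eps\rfloor+1. \]

If $\vec x$ has fewer than $q$ locations, the mechanism opens all of them. Otherwise, it lists the occupied dyadic intervals by decreasing \emph{priority} $|I|\,w(I)^{1/p}$, with ties broken by a fixed order on all dyadic intervals. Every interval precedes its halves, and only finitely many intervals lie between any two in the list.

The mechanism \emph{splits} the intervals in this order. At any point of the list, the \emph{current} intervals are the maximal occupied intervals that have not been split. Early in the list there are at most two of them. Their number never decreases, grows by at most one with each split, and eventually equals the number of locations. The mechanism stops as soon as there are $q$ current intervals. It calls them \emph{cells} and opens their endpoints, at most $2q$ in all.

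\begin{lemma}
The mechanism is group strategyproof.
\end{lemma}

\begin{proof}
Suppose that a coalition changes $\vec x$ to $\vec x'$ and that all its members gain. Then $\vec x$ has at least $q$ locations. Call a cell of $\vec x$ \emph{marked} if it contains the true location of a member.

Every marked cell has a facility of $F(\vec x')$ in its interior. This facility is either a report or an endpoint of an occupied proper subinterval, so the cell is occupied in $\vec x'$. The unmarked cells remain occupied by truthful agents. Hence all $q$ cells of $\vec x$ are occupied in $\vec x'$. The splitting process is therefore run on $\vec x'$, and it splits every marked cell.

In $\vec x$, all members report inside the marked cells. So some marked cell $I_0$ holds no more reports in $\vec x'$ than in $\vec x$. Let $J$ be any interval that is split in $\vec x$. If $J$ contains a marked cell, then in $\vec x'$ it is split before that cell. Otherwise, $J$ contains no member's true location, so its priority does not decrease. It precedes $I_0$ in the list of $\vec x$, and hence also in the list of $\vec x'$.

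Consider the run on $\vec x'$ just before the last marked cell is split. All intervals split in $\vec x$ have been split by then, so there are at least $q$ current intervals. The run would already have stopped, a contradiction.
\qed\end{proof}

\begin{lemma}
$\cost_p[F(\vec x)]\le\eps\,\OPT_p(\vec x)$.
\end{lemma}

\begin{proof}
We may assume that $\vec x$ has at least $q$ locations, so $q\le n$. Let $\mu$ be the priority of the last interval split. Each cell has priority at most $\mu$, so the cost is at most $q^{1/p}\mu/2$. If the lemma fails, an optimal set $C$ of centers has cost less than $\Phi=q^{1/p}\mu/(2\eps)$.

At least $q-2$ split intervals have both halves occupied, and each has priority at least $\mu$. We count these intervals $I$ in three classes.

\smallskip\noindent{\em Long intervals, with $|I|>4\Phi$.}
Let $\lambda$ be the power of two in $(2\Phi,4\Phi]$. Every agent is within $\Phi$ of $C$, so at most $2K$ dyadic intervals of length $\lambda$ are occupied. Fewer than $2K$ longer intervals can have both halves occupied.

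\smallskip\noindent{\em Intervals with $|I|\le4\Phi$ that are within $2|I|/\eps$ of $C$.}
Since $|I|\ge\mu n^{-1/p}$, there are at most $\Lambda$ possible lengths. Each length and center account for at most $7/\eps$ intervals. This class has at most $7K\Lambda/\eps$ members.

\smallskip\noindent{\em Intervals farther than $2|I|/\eps$ from $C$.}
For $p=\infty$ there are none, since $2\mu/\eps>\Phi$. For $p<\infty$, let each of them charge $|I|^p$ to each of its agents, so that it collects at least $\mu^p$. Agent $i$ is charged at most $2(\eps\,d(x_i,C)/2)^p$. The total charge is at most $2(\eps\Phi/2)^p\le q\mu^p/2$, so this class has at most $q/2$ members.

\smallskip
Thus $q-2\le2K+7K\Lambda/\eps+q/2$. Since $\Lambda\ge2$, this gives $q\le18K\Lambda/\eps$, a contradiction.
\qed\end{proof}

\section{A Number of Facilities Independent of $n$: The Proof of Theorem~\ref{thm:root}}

The factor $\log n$ above pays for small groups of agents at many different distances from a large group. On the line we can skip such groups by also cutting the instance according to rank.

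Let $b=\lceil n^{1/s}\rceil$ and $H=\{0,1,b,\dots,b^s\}$. Let $X$ be a multiset with at least two locations. Its \emph{pivot} $\pi(X)$ is the unique point of $(\min X,\max X]$ that is an integer multiple of the largest possible $2^j$, $j\in\mathbb Z$. If this interval contains $0$, the pivot is $0$. The multiset $X$ has $s+4$ \emph{parts}:
\begin{itemize}
\item two \emph{sides}, consisting of the points below $\pi(X)$ and of the remaining points;
\item for each $h\in H$, the \emph{$h$-trim}, obtained by deleting the $h$ smallest and the $h$ largest points. It is empty if $|X|\le2h$.
\end{itemize}
Define
\[ G_0(X)=\{\min X,\max X\},\qquad G_{k+1}(X)=\{\pi(X)\}\cup\bigcup_{Y\text{ a part of }X}G_k(Y). \]
If $X$ has at most one location, let $G_k(X)$ be its set of locations.

For nonempty $X$, the set $G_k(X)$ lies in $[\min X,\max X]$ and contains both ends. Since the $0$-trim is $X$ itself, $G_k(X)\subseteq G_{k+1}(X)$. By induction, $|G_k(X)|\le2(s+5)^k$. The mechanism opens $G_{4K}(\vec x)$, and the next lemma shows that it is strategyproof.

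\begin{lemma}
Let $y\in X$, and let $X'$ arise from $X$ by deleting one copy of $y$ and adding at most one point. Then no point of $G_k(X')$ is closer to $y$ than $d(y,G_k(X))$.
\end{lemma}

\begin{proof}
We use induction on $k$. We may assume that $\min X<y<\max X$, since otherwise $y\in G_k(X)$. Then $[\min X',\max X']\supseteq[\min X,\max X]$, which settles $k=0$. For the step from $k$ to $k+1$, we examine each term of $G_{k+1}(X')$.

Let $Y$ and $Y'$ be the $h$-trims of $X$ and $X'$. If $Y$ is empty, so is $Y'$. If the deleted copy of $y$ belongs to $Y$, then $Y'$ arises from $Y$ by deleting it and adding at most one point, and the induction hypothesis applies. If it is among the $h$ smallest points of $X$, then $y\le\min Y$ and no point of $Y'$ lies below $\min Y$. So $G_k(Y')$ offers nothing closer than $\min Y\in G_k(Y)$. The case of the $h$ largest points is symmetric.

It remains to consider the pivot and the sides. If $\pi(X')=\pi(X)$, the induction hypothesis applies to the side containing $y$. The facilities of the other side are no closer than the pivot, which is open for $X$.

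If $\pi(X')\ne\pi(X)$, then $\pi(X')\notin(\min X,\max X]$. One side of $X'$ is then $X$ without the deleted copy, and the induction hypothesis compares it with $G_k(X)$. The other side is the added point alone. Neither this point nor $\pi(X')$ is closer to $y$ than the nearer end of $X$.
\qed\end{proof}

\begin{lemma}\label{l:near}
Let $C$ be an optimal set of centers for the social cost, and let $c\in C$ serve $n_c\ge1$ agents. Then some facility is within $8b\,\OPT_1(\vec x)/n_c$ of $c$.
\end{lemma}

\begin{proof}
Let $h$ be the largest element of $H$ with $h\le n_c/4$, and let $\rho=\OPT_1(\vec x)/\max\{h,1\}$. Then $\rho\le4b\,\OPT_1(\vec x)/n_c$. The \emph{zone} of a center $c'$ is $[c'-\rho,c'+\rho]$, and an agent in no zone is a \emph{stray}. There are fewer than $\max\{h,1\}$ strays, so the zone of $c$ holds more than $2h$ agents.

Suppose that no facility is within $2\rho$ of $c$. Starting from $\vec x$, we take $4K$ steps. Each step passes from the current multiset $X$ to its $h$-trim or to one of its sides. The ends of every multiset on this path are facilities, and so are the pivots used.

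We maintain that $X$ has an agent in the zone of $c$. This implies that $\min X<c-2\rho$ and $\max X>c+2\rho$. Since $X$ consists of agents of consecutive ranks, it then contains all agents of that zone. The $h$-trim therefore preserves the invariant, and so does one of the two sides.

Let $Z$ be the number of zones that meet $[\min X,\max X]$, so that $1\le Z\le K$. We claim that one trim followed by three passages to a side decreases $Z$. Repeating this $K$ times gives a contradiction.

Suppose that $Z$ stays constant during these four steps. After the trim, neither end is a stray. For $h=0$ this holds because there are no strays. For $h\ge1$, the $h$ agents deleted at either end include one in some zone. If the new end were a stray, this zone would no longer meet $[\min X,\max X]$.

Let $u<z$ be the ends after the trim. Each lies in a zone, and these zones meet the ranges of the next three multisets. Hence each of the three pivots lies in $[u,u+2\rho]$ or in $[z-2\rho,z]$. On the other hand, each pivot is chosen from a half-open interval of length more than $4\rho$, so it is a multiple of a power of two exceeding $2\rho$. The three pivots are distinct, so they are pairwise more than $2\rho$ apart. They cannot fit in these two intervals.
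\qed\end{proof}

By Lemma~\ref{l:near}, the agents of each optimal center together pay at most $8b\,\OPT_1(\vec x)$ more than in the optimum. Summing over the centers proves Theorem~\ref{thm:root}.

\section{Discussion and Open Problems}

For $K\ge3$, consider the least number of facilities with which a deterministic anonymous strategyproof mechanism on the line has a bounded ratio for every $n$. By \cite{FT12} and Theorem~\ref{thm:line}, it lies between $K+1$ and $2K+3$. We do not know whether the factor $2$ is necessary.

For the social cost, we do not know whether a constant ratio is possible with a number of facilities independent of $n$. Theorem~\ref{thm:root} limits the lower bounds that one can hope to prove on the line. Finally, the proof of Lemma~\ref{l:count} uses the doubling property in all three cases. It is open whether, in arbitrary metric spaces, some number of facilities depending only on $K$ gives deterministic strategyproof mechanisms a bounded ratio.

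\end{document}
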